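# Tight Limits on Approximate Efficiency in Two-Stage Electric Vehicle Charging with Day-Ahead VCG Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Ju, Moura, and Sastry propose selling electric vehicle (EV) charging sessions in a day-ahead Vickrey–Clarke–Groves (VCG) auction and revising them through real-time posted prices. Their bound on the welfare loss contains a cancellation term that can be large even when real-time valuations are close to the day-ahead bids. We ask how much better any real-time mechanism can do. Suppose that, in every market, the mechanism loses at most $C\ge1$ times the total drift in valuations, and that at zero drift each EV still pays a fraction $\alpha$ of her VCG payment. Among deterministic mechanisms that are incentive-compatible, reservation-aware, and individually rational, the largest possible $\alpha$ is exactly $1-1/C$. This holds whether we forbid subsidies or only require budget balance. With randomization, it is exactly $(C-1)\ln\frac{C}{C-1}$ without subsidies and $1-\Theta(1/C)$ under budget balance. Discounted posted prices attain these values. The lower bounds use one port and either three EVs with additive valuations (no subsidy) or many EVs who want at most two slots (budget balance). For max-selector valuations the trade-off disappears, and an auction achieves $\alpha=C=1$.

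## I. Introduction

### A. Background

Su et al. [1] study a charging station that sells reservations a day ahead and reallocates them once EVs learn their valuations. They show that exact efficiency conflicts with incentive compatibility, reservation awareness, and budget balance. They therefore recommend a day-ahead VCG auction followed by posted prices with refunds, and aim for approximate efficiency when valuations change little overnight.

Their guarantee [1, Proposition 6] is a welfare loss of at most $\epsilon+\delta$. Here $\epsilon$ is the inefficiency of the day-ahead allocation at the realized valuations, and $\delta$ is the total value of the reservations that have become worth less than their price. The term $\epsilon$ is small whenever valuations change little, but $\delta$ need not be. If a reservation costs 1 and its value moves from 1.01 to 0.99, then $\delta=0.99$.

One might blame the posted prices, which let EVs move only one at a time. A simultaneous auction could rearrange the schedule after a cancellation, and it could use the day-ahead revenue to compensate the EVs it moves. We show that, for deterministic mechanisms, neither ability improves on a simple discount in the worst case.

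### B. Mechanisms without Reservations

Day-ahead bids act as predictions of real-time valuations. Trade-offs between performance under exact predictions and tolerance to error are known for auction revenue [2], [3]. Balcan et al. [4] randomly relax predictions to obtain both welfare and revenue guarantees. Sundar et al. [5] show that randomized discounts attain an exact frontier for revenue under price predictions. Random prices also hedge against misspecified demand in [6]. We take the idea of a random discount from this literature, and our first lower bound uses Myerson's payment identity [7], as does [3].

The buyers in these works own nothing in advance. Without reservations our question is trivial, because a fresh VCG auction is efficient and collects the VCG payments.

### C. Mechanisms with Property Rights

The budget-balance impossibility in [1] rests on the Myerson–Satterthwaite theorem [8]. It excludes zero loss but allows a loss that vanishes with the drift. Our second lower bound excludes such a uniform guarantee for individually rational mechanisms that retain the full VCG payments. It borrows from the holdout literature [9], [10] the observation that a bounded surplus leaves almost nothing to most members of a large group. We combine this with a conflict among three outcomes, in the spirit of Roberts [11], whose theorem we do not use.

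Our auction for max-selector valuations applies the theorem of Demange and Gale [12]. Closely related minimum-price mechanisms were designed for rent control [13] and for tenants who may keep their homes [14].

### D. Contributions

We obtain four results, all proved in the Appendix.

1. A discounted posted-price mechanism has a loss proportional to the drift.
2. Under no subsidy, its trade-off between payments and welfare is exactly optimal, with or without randomization. If the full VCG payments are retained, the bound $\epsilon+\delta$ of [1] cannot be improved by any mechanism with the same normative properties.
3. Our main result is that relaxing no subsidy to budget balance gains nothing for deterministic mechanisms. For randomized mechanisms it reduces the necessary discount by at most a constant factor.
4. For max-selector valuations, $\delta$ can be removed with no discount. This separates the two valuation classes named in [1], since the no-subsidy lower bound holds for additive valuations.

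**Remark 1.** Our lower bounds concern guarantees that are uniform over markets. In a fixed market where every winner pays strictly less than her bid, $\delta$ is zero once the drift is small enough.

## II. System Model

### A. Formal Definitions

We use the model of [1], writing valuations as functions.

***Goods and Allocations:*** There are $N$ ports and $T$ slots. A *session* is a possibly empty set of consecutive slots. An allocation $x=(x_i)_{i\in I}$ gives each EV a session. It is *feasible* if no slot is used more than $N$ times.

***Consumers:*** EV $i$ has a value $v_i(S)\ge0$ for each session $S$, with $v_i(\emptyset)=0$, and quasilinear utility. A valuation is *additive* if a session is worth the sum of its slot values. It is *max-selector* if a session is worth the largest of them. We write $\mathrm{OPT}(v)$ for the maximum of $\sum_i v_i(x_i)$ over feasible $x$.

### B. Two-Period Mechanism

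The day-ahead market runs VCG on bids $b$. It selects an allocation $x(0)$ that is optimal for $b$ and charges

$$p_i(0)=\mathrm{OPT}(b_{-i})-\sum_{j\ne i}b_j(x_j(0))\in[0,\,b_i(x_i(0))].$$

A *real-time mechanism* knows the market and $b$. It maps real-time bids $v$ to a feasible allocation $x$ and payments $p$, possibly at random. Each $p_i$ is the total over both periods. We write $U_i(v)=\mathbb E[v_i(x_i)-p_i]$.

The *loss* is $\mathcal L(v)=\mathrm{OPT}(v)-\mathbb E\sum_i v_i(x_i)$. The *drift* is $d=\sum_i d_i$, where

$$d_i=\max_S\,(v_i-b_i)(S)-\min_S\,(v_i-b_i)(S).$$

The empty session is included, so $\|v_i-b_i\|_\infty\le d_i\le2\|v_i-b_i\|_\infty$. The two terms in the bound of [1] are

$$\epsilon=\mathrm{OPT}(v)-\sum_i v_i(x_i(0)),\qquad \delta=\sum_{i:\ v_i(x_i(0))<p_i(0)}v_i(x_i(0)).$$

If $x^*$ is optimal for $v$, then the optimality of $x(0)$ for $b$ gives

$$\epsilon\le\sum_i\big[(v_i-b_i)(x_i^*)-(v_i-b_i)(x_i(0))\big]\le d.\tag{1}$$

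### C. Normative Properties

**Definition 1** ([1]). A real-time mechanism is

- *incentive-compatible* (IC) if truthful real-time bidding is a dominant strategy;
- *reservation-aware* (RA) if $U_i(v)\ge g_i:=v_i(x_i(0))-p_i(0)$;
- *individually rational* (IR) if $U_i(v)\ge0$;
- *budget-balanced* (BB) if $\sum_i\mathbb E p_i\ge0$;
- *no-subsidy* (NS) if $\mathbb E p_i\ge0$ for every $i$.

Each condition is imposed at every bid profile, and NS implies BB. Our lower bounds need these properties only in expectation over the mechanism's randomness. Our mechanisms satisfy them for every realization.

We add two quantitative properties.

**Definition 2.** For $C\ge1$, a mechanism is *$C$-robust* if $\mathcal L(v)\le Cd$ for every market and all $b,v$ in the valuation class considered.

**Definition 3.** For $\alpha\in[0,1]$, a mechanism is *$\alpha$-retaining* if $\mathbb E p_i\ge\alpha\,p_i(0)$ for every $i$ whenever $v=b$.

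Definition 3 constrains payments only when no bid changes at all. The mechanism of [1] is 1-retaining, as is any two-stage mechanism that reduces to VCG in the absence of uncertainty.

### D. Outline

Table I summarizes the results. Section III gives the posted-price guarantees, Section IV gives the lower bounds, and Section V treats max-selector valuations. We write

$$\varphi(C)=(C-1)\ln\frac{C}{C-1}=1-\frac1{2C}+O(C^{-2}),\qquad\varphi(1)=0.$$

**Table I.** The largest $\alpha$ for a $C$-robust, IC, RA, and IR mechanism.

| Valuations | Budget | Deterministic | Randomized | Section |
|---|---|---|---|---|
| General or additive | NS | $1-1/C$ | $\varphi(C)$ | III, IV-A |
| General | BB | $1-1/C$ | $1-\Theta(1/C)$ | III, IV-B |
| Max-selector | NS or BB | $1$ | $1$ | V |

## III. Discounted Posted-Price Mechanism

The operator chooses a factor $a\in[0,1]$, independently of the real-time bids, and queries the EVs in a fixed order. EV $i$ may cancel and pay nothing. Otherwise she pays $a\,p_i(0)$ in total and takes either her reserved session or another available session. A session is available if it is feasible together with the choices of earlier EVs and the reservations of later EVs. Ties favor the reserved session. With $a=1$, this is the rule of [1, Section V-D].

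**Proposition 1.** *This mechanism is IC, RA, IR, and NS. For every $C\ge1$:*

*(a) With $a=1-1/C$, it is $C$-robust and $(1-1/C)$-retaining.*

*(b) With $\Pr[a>s]=\min\{1,(C-1)(1-s)/s\}$ for $s\in(0,1]$, it is $C$-robust and $\varphi(C)$-retaining.*

## IV. Two Impossibility Results

### A. No Subsidy

**Example 1.** Take one port, two slots, and a small $\theta>0$. EV 1 bids $1+\theta$ for slot 1, EV 2 bids $\theta$ for slot 2, and EV 3 bids $1+\theta$ for both slots together. EVs 1 and 2 win, and they pay 1 and 0.

Consider a deterministic 1-retaining mechanism that is IC, RA, IR, and NS. Let the value of EV 1 fall to $1-\theta$. By IC she cannot obtain slot 1 for less than 1, so by IR she loses it. EV 2 cannot be paid to leave, so EV 3 cannot be served. A drift of $2\theta$ leaves welfare $\theta$, although $1+\theta$ is attainable.

An additive version of this example gives the exact trade-off.

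**Proposition 2.** *Consider markets with one port, three slots, and three EVs with additive valuations. Let a mechanism be IC, RA, IR, NS, and $\alpha$-retaining.*

*(a) If it is $C$-robust, then $\alpha\le\varphi(C)$. If it is also deterministic, then $\alpha\le1-1/C$.*

*(b) Suppose $\alpha=1$. For all $\epsilon>0$, $\delta\ge0$, and $\gamma>0$, some instance with these values of $\epsilon$ and $\delta$ has loss at least $\epsilon+\delta-\gamma$. For a deterministic mechanism, this loss equals $\epsilon+\delta$.*

**Remark 2.** The discount also affects day-ahead incentives. Under every $C$-robust mechanism in Proposition 2, some EV who faces no uncertainty gains by overbidding in both periods; see Appendix B.

### B. Budget Balance

Under BB, the operator in Example 1 can pay EV 2 to leave and charge EV 3 for it. A lower bound must therefore show that such repairs cannot all be offered truthfully.

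Our construction has a long chain of back-to-back reservations, which can shift one slot earlier or one slot later. Two further EVs may cancel, and their cancellations call for opposite shifts. The budget leaves most chain members almost no gain over their reservations, so each of them can veto a shift by a tiny change in her bid. Using these vetoes, we find a profile at which two chain members can each force her preferred shift. They prefer opposite shifts, which is a contradiction.

**Proposition 3.** *Consider markets with one port in which only sessions of at most two slots have positive value. Let a mechanism be IC, RA, IR, BB, and $\alpha$-retaining.*

*(a) If it is deterministic and $C$-robust, then $\alpha\le1-1/C$.*

*(b) If it is randomized and $C$-robust, then $\alpha\le1-10^{-12}/C$.*

*(c) Suppose $\alpha=1$. For every $\gamma>0$, some instance with all values at most 11 has drift at most $\gamma$ and loss at least $10^{-6}$. For a deterministic mechanism, the loss can be made at least $1-\gamma$.*

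The numbers of EVs and slots in these instances grow as the drift shrinks. We have not optimized the constants for randomized mechanisms. Appendix E shows that none of IC, RA, IR, and BB can be dropped.

## V. An Auction for Max-Selector Valuations

With max-selector valuations, single slots suffice for efficiency. We assume that the day-ahead auction breaks ties so that each EV receives at most one slot. Call a slot–port pair an *item*, and give each day-ahead winner $i$ a distinct item $k_i$ in her slot. Let $v_{ik}$ be her value for the slot of item $k$.

We treat a reservation as a price cap. If item $k$ has market price $q_k$, its cost to EV $i$ is

$$c_{ik}(q_k)=\begin{cases}\min\{q_k,\,p_i(0)\}&\text{if }k=k_i,\\ q_k&\text{otherwise.}\end{cases}\tag{2}$$

An *equilibrium* consists of prices $q\ge0$ and a matching $\mu$ with two properties. Each EV receives a choice that maximizes value minus cost, where receiving nothing gives zero. Each unmatched item has price zero.

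The *capped-price auction* implements an equilibrium and charges these costs as total payments. It selects a limit of minimum-price equilibria, as specified in Appendix F. Let $q^*$ be the smallest equilibrium price vector for the bids $b$ without caps.

**Proposition 4.** *For max-selector valuations and single-slot reservations, the capped-price auction is deterministic, IC, RA, IR, NS, and 1-retaining. Moreover:*

*(a) Its loss is at most $\epsilon$, so it is 1-robust.*

*(b) An EV who receives item $k$ pays at least $q_k^*-d$.*

*(c) No RA and NS mechanism guarantees loss at most $\beta\epsilon$, or at most $\beta d$, for a constant $\beta<1$.*

Part (b) shows that the auction does not meet Definition 3 by abandoning its prices as soon as a bid changes.

## VI. Conclusions

After a day-ahead VCG auction with general valuations, an IC, RA, IR, and BB mechanism can guarantee a loss proportional to the drift only by returning part of the VCG payments. It must do so even when nothing has changed. A discounted posted price returns the least possible amount among deterministic mechanisms, and among randomized mechanisms without subsidies. When each EV needs only one slot, an auction avoids the discount.

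Two questions remain open under budget balance: the exact constant for randomized mechanisms, and the best trade-off in markets of a fixed size.

## Appendix

We use two standard consequences of IC. Let $v$ and $v'$ differ only for EV $i$, and put $\Delta=v_i'-v_i$. An EV with valuation $v_i'$ can bid $v_i$, so

$$U_i(v')\ge U_i(v)+\mathbb E_v[\Delta(x_i)].\tag{3}$$

Adding the same inequality with $v$ and $v'$ exchanged gives weak monotonicity:

$$\mathbb E_{v'}[\Delta(x_i)]\ge\mathbb E_v[\Delta(x_i)].\tag{4}$$

### A. Proof of Proposition 1

For each fixed $a$, an EV receives her best option from a menu that does not depend on her bid. The menu has nonnegative prices. It contains the empty session at price zero and her reservation at price at most $p_i(0)$. This gives IC, NS, IR, and RA.

Suppose $v=b$ and all earlier EVs have kept their sessions. No available session is better for EV $i$ than her reservation, because $x(0)$ is optimal. Also $b_i(x_i(0))\ge a\,p_i(0)$. By induction, every EV keeps her session and pays $a\,p_i(0)$. The mechanism is therefore $\mathbb E[a]$-retaining. In case (b), for $C>1$,

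$$\mathbb E[a]=1-\frac1C+(C-1)\int_{1-1/C}^1\frac{1-s}{s}\,ds=\varphi(C),$$

and for $C=1$ we have $a=0$ almost surely.

In both cases, $s\Pr[a>s]\le(C-1)(1-s)$ for all $s\in[0,1]$.

Now let $v$ be arbitrary, and put $r=v_i(x_i(0))$. EV $i$ receives value at least $r$ unless $r<a\,p_i(0)$. This is impossible if $r\ge p_i(0)$. Otherwise write $r=s\,p_i(0)$ with $s<1$. Then $d_i\ge b_i(x_i(0))-r\ge(1-s)p_i(0)$. Her expected shortfall from $r$ is at most

$$p_i(0)\,s\Pr[a>s]\le(C-1)d_i.$$

Summing over EVs and using (1) gives $\mathcal L(v)\le\epsilon+(C-1)d\le Cd$. ∎

### B. Proof of Proposition 2

Fix $\theta\in(0,1)$. The day-ahead slot values are

$$b_1=(1+\theta,0,0),\qquad b_2=(0,\theta,0),\qquad b_3=(1+\theta,0,3).$$

EV 3 cannot receive slots 1 and 3 without slot 2. The unique optimum therefore gives slot $i$ to EV $i$, with welfare $4+2\theta$. The optimal welfare without EV 1, 2, or 3 is $4+\theta$, $4+\theta$, or $1+2\theta$, respectively. Hence $p(0)=(1,0,0)$.

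Change only the value of EV 1 for slot 1, to $s$. Let $\pi(s)$ be the probability that she receives that slot, and let $U(s)$ be her utility.

By RA and NS, EV 2 receives expected value at least $\theta$, so she receives slot 2 almost surely. EV 3 then receives at most one slot. Her expected value must be at least 3, so she receives slot 3 almost surely. For $s\in[0,1]$ the optimal welfare is $4+\theta$, and so

$$\mathcal L=1-s\,\pi(s),\qquad d=1+\theta-s.\tag{5}$$

By (3), $U$ is convex with subgradient $\pi$. IR and retention give

$$\int_0^1\pi(s)\,ds\le U(1+\theta)-U(0)\le1+\theta-\mathbb E p_1(b)\le1+\theta-\alpha.\tag{6}$$

*(a)* Robustness and (5) give $\pi(s)\ge(1-C(1+\theta-s))^+/s$ on $(0,1]$. Substitute this in (6) and let $\theta\downarrow0$. By monotone convergence,

$$1-\alpha\ge\int_{1-1/C}^1\Big(C-\frac{C-1}{s}\Big)ds=1-\varphi(C).$$

For a deterministic mechanism, $\pi(s)=1$ whenever $1+\theta-1/C<s\le1$. Then (6) gives $1/C-\theta\le1+\theta-\alpha$, and we let $\theta\downarrow0$.

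*(b)* The construction can be scaled, so assume $\epsilon+\delta=1$. Take $s=\delta<1$. This instance has the prescribed $\epsilon$ and $\delta$. By retention, (3), and IR,

$$\theta\ge U(1+\theta)\ge(1+\theta-s)\,\pi(s).$$

Thus $\pi(s)\le\theta/(\epsilon+\theta)<1$. By (5), the loss tends to 1 as $\theta\downarrow0$. It equals 1 for a deterministic mechanism. ∎

*Proof of Remark 2.* The argument for (a) shows that $\mathbb E p_1(b)\le\varphi(C)+o(1)<1$ as $\theta\downarrow0$. Suppose EV 1 knows in advance that her value is $s\in(\mathbb E p_1(b),1)$, and the other EVs bid $b_2,b_3$ in both periods. A robust mechanism is efficient at zero drift. If she bids $s$ in both periods, she receives nothing, and her utility is at most zero by NS. If she bids $1+\theta$ in both periods, her utility is $s-\mathbb E p_1(b)>0$. ∎

### C. The Chain Market

Fix $\eta\in(0,1/10]$ and an integer $m\ge2$. There is one port. The slots, in order, are

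$$-1,0,1,\dots,2m+2,\ e_1,e_2,e_3,\ f_1,f_2,f_3.$$

Each EV has a list of sessions and values all other sessions at zero. She is *served* if she receives a listed session.

There are $m$ *chain EVs*. Chain EV $j$ lists the sessions $\{2j-1+s,\,2j+s\}$ for the three *positions* $s\in\{-1,0,+1\}$. She bids 10 for each. Eight further EVs each list a *home* session and an *away* session.

| EV | Home | Bid | Away | Bid |
|---|---|---|---|---|
| $X_1$ | $\{2m+1,2m+2\}$ | 10 | $\{e_1,e_2\}$ | $11-\eta$ |
| $X_2$ | $\{e_1\}$ | 10 | $\{f_1,f_2\}$ | 10 |
| $X_3$ | $\{f_1\}$ | 10 | $\{1\}$ | 10 |
| $Y_1$ | $\{-1,0\}$ | 10 | $\{e_2,e_3\}$ | $11-\eta$ |
| $Y_2$ | $\{e_3\}$ | 10 | $\{f_2,f_3\}$ | 10 |
| $Y_3$ | $\{f_3\}$ | 10 | $\{2m\}$ | 10 |
| $H_+$ | $\{e_2\}$ | 1 | $\{-1\}$ | 1 |
| $H_-$ | $\{f_2\}$ | 1 | $\{2m+2\}$ | 1 |

Call $H_+$ and $H_-$ *light*, and all other EVs *heavy*. An allocation is *broken* if some heavy EV is not served. Put $W=10(m+6)$.

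**Lemma 1.** *Every unbroken allocation has one of three configurations.*

- *Configuration $0$: all chain EVs are in position $0$, and all $X_r,Y_r$ are home. The remaining slots are $e_2$ and $f_2$.*
- *Configuration $+$: all chain EVs are in position $+1$, the $X_r$ are away, and the $Y_r$ are home. The remaining slot is $2m+2$.*
- *Configuration $-$: all chain EVs are in position $-1$, the $Y_r$ are away, and the $X_r$ are home. The remaining slot is $-1$.*

*Proof.* Let $s_j$ be the position of chain EV $j$. Neighboring sessions overlap if $s_j>s_{j+1}$, so $s_1\le\dots\le s_m$. The conflicts at slots $2m+1$, $e_1$, $f_1$, and $1$ give

$$s_m=+1\Rightarrow X_1\text{ away}\Rightarrow X_2\text{ away}\Rightarrow X_3\text{ away}\Rightarrow s_1=+1\Rightarrow s_m=+1.$$

The conflicts at slots $0$, $e_3$, $f_3$, and $2m$ give

$$s_1=-1\Rightarrow Y_1\text{ away}\Rightarrow Y_2\text{ away}\Rightarrow Y_3\text{ away}\Rightarrow s_m=-1\Rightarrow s_1=-1.$$

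In each cycle, the statements are all true or all false, and the two cycles cannot both be true. This leaves the three configurations. Each is feasible and leaves the stated slots. ∎

Let $Z_0$ be configuration $0$ with both light EVs home. Let $Z_+$ be configuration $+$ with $H_-$ away, and let $Z_-$ be configuration $-$ with $H_+$ away. Among these three allocations, only $Z_+$ leaves $H_+$ unserved, and only $Z_-$ leaves $H_-$ unserved.

**Lemma 2.** *The day-ahead allocation is $Z_0$. Each light EV pays $1-\eta$, and the day-ahead payments sum to at most 10.*

*Proof.* The welfare at $b$ equals 10 times the number of served heavy EVs, plus a remainder in $[0,4]$. An optimal allocation therefore serves every heavy EV present, even after one EV is removed from the market.

By Lemma 1, $Z_0$ is the unique optimum, with welfare $W+2$, and $Z_\pm$ have welfare $W+2-\eta$. Without one light EV, the optimum is $W+2-\eta$. She therefore pays $1-\eta$.

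A heavy EV pays the optimal remainder in her absence, minus 2. This is at most 2. We claim that the remainder is at most 2 whenever $X_1,X_2,Y_1,Y_2$ are served.

- If neither $X_1$ nor $Y_1$ is away, only the light EVs contribute.
- If $X_1$ is away, then $Y_1$ is home, so both sessions of $H_+$ are blocked.
- If $Y_1$ is away, then $X_1$ is home and $Y_2$ is away, so both sessions of $H_-$ are blocked.

This proves the claim, so all other heavy EVs pay zero. The total is at most $4\cdot2+2=10$. ∎

### D. Proof of Proposition 3

Take $D>0$ and $\lambda,\eta\in(0,1/10]$ with $D+\lambda\le1$. Define

$$\kappa=1+\frac D\lambda,\qquad\rho=\frac1{150\kappa^2},\qquad\sigma=D+2\lambda+2\eta.$$

Use the chain market with $m\ge1+52/(\eta\rho)$.

**Lemma 3.** *Let a mechanism be IC, RA, IR, and BB.*

*(i) If $U_H(b)\le\rho^2D$ for both light EVs $H$, then there are $k\in\{1,2\}$ and a profile with drift at most $k\sigma$ and loss at least $k(1-\eta)\rho^2$.*

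*(ii) If the mechanism is deterministic and $U_H(b)<D$ for both light EVs, then there are $k\in\{1,2\}$ and a profile with drift at most $k\sigma$ and loss at least $k(1-\eta)$.*

*Proof.* Assume the hypothesis of either part, and suppose that its conclusion fails.

***Test profiles.*** A light EV may have one of two modified valuations, written as (home, away):

$$t=(1-D,\ 1-D),\qquad\tau=(1-D-\lambda,\ 1+\lambda).$$

A chain EV has *type* $(a_+,a_-)$ if she values positions $+1$, $0$, and $-1$ at $10+\eta a_+$, $10$, and $10+\eta a_-$. We use the types

$$w=(\rho,-1),\qquad y=(2,1),\qquad z=(1,2).$$

We will select two chain EVs $A$ and $B$. A profile is written as the list of types of $(H_+,H_-,A,B)$. A dot denotes the day-ahead bid, and all other EVs repeat their day-ahead bids. Consider

$$v^1=(t,\cdot,\cdot,\cdot),\qquad v^2=(t,\cdot,w,\cdot),\qquad v^3=(\tau,\cdot,w,\cdot),$$

$$v^4=(\tau,\tau,w,\cdot),\qquad v^5=(\tau,\tau,w,z),\qquad v^6=(\tau,\tau,y,z).$$

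The first three have drift at most $\sigma$. The last three have drift at most $2\sigma<3$.

At each of these profiles, a broken allocation has welfare at most $W-10+2+2(1+\lambda)+4\eta\le W-5$. The optimum is at least $W$.

At $v^1,v^2,v^3$, an unbroken allocation outside $\{Z_0,Z_+,Z_-\}$ has welfare at most $W+1$. The allocation $Z_+$ has welfare at least $W+2-\eta$.

Since the conclusion of the lemma fails, we obtain

$$\Pr[x\notin\{Z_0,Z_+,Z_-\}]\le\rho^2\quad\text{at }v^1,v^2,v^3,\tag{7}$$

$$\Pr[x\text{ is broken}]\le\rho^2\quad\text{at }v^1,\dots,v^6.\tag{8}$$

In case (ii), these probabilities are zero.

Let $Q_\pm$ be the probability of an unbroken allocation in configuration $\pm$. Let $\pi_j^\pm$ be the probability that chain EV $j$ is in position $\pm1$. By (8), at all six profiles,

$$Q_\pm\le\pi_j^\pm\le Q_\pm+\rho^2.\tag{9}$$

***Choice of $A$ and $B$.*** Let $G_i(v)=U_i(v)-g_i$, which is nonnegative by RA. At any profile with drift at most 3, BB, (1), and Lemma 2 give

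$$\sum_iG_i(v)\le\epsilon+\sum_ip_i(0)\le13.$$

Draw an ordered pair $(A,B)$ of distinct chain EVs uniformly at random, and consider

$$G_A(\tau,\cdot,\cdot,\cdot),\quad G_A(\tau,\tau,\cdot,z),\quad G_B(\cdot,\tau,\cdot,\cdot),\quad G_B(\tau,\tau,y,\cdot).\tag{10}$$

Given $B$, the first two profiles do not depend on $A$. Given $A$, the last two do not depend on $B$. Each quantity in (10) therefore has expectation at most $13/(m-1)$. Fix a pair for which their sum is at most $52/(m-1)\le\eta\rho$. Each of the four is then at most $\eta\rho$.

***The veto.*** The type of a chain EV does not change her guarantee $g_i$, so (3) holds for her with $G_i$ in place of $U_i$. Start at $v^3$ or $v^5$, and return $A$ to her day-ahead bid. By (10), (3), and RA,

$$\eta\rho\ge\eta(\pi_A^--\rho\,\pi_A^+),$$

with the probabilities taken at the starting profile. Hence

$$Q_-\le\pi_A^-\le2\rho\quad\text{at }v^3\text{ and }v^5.\tag{11}$$

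We now pass through the six profiles, using $\rho^2\le\rho$ and $\kappa\ge1$.

***Step 1.*** By (3) and IR, $U_{H_+}(b)\ge D\Pr_{v^1}[H_+\text{ is served}]$. This probability is thus at most $\rho^2$ in case (i), and zero in case (ii). By (7), $Z_+$ has probability at least $1-2\rho^2$ at $v^1$.

***Step 2.*** Apply (4) to $A$ between $v^1$ and $v^2$:

$$\rho\,\pi_A^+(v^2)-\pi_A^-(v^2)\ge\rho(1-2\rho^2)-2\rho^2.$$

Thus $\pi_A^+(v^2)\ge1-4\rho$, and $Q_+(v^2)\ge1-5\rho$ by (9). In particular, $\Pr_{v^2}[H_+\text{ home}]\le5\rho$.

***Step 3.*** In an unbroken allocation, $H_+$ can be away only in configuration $-$. By (8) and (11), $\Pr_{v^3}[H_+\text{ away}]\le3\rho$.

Apply (4) to $H_+$ between $v^2$ and $v^3$. Since $\tau-t=\lambda(-1,\kappa)$,

$$\Pr_{v^3}[H_+\text{ home}]\le\Pr_{v^2}[H_+\text{ home}]+\kappa\Pr_{v^3}[H_+\text{ away}]\le(5+3\kappa)\rho.$$

By (7), $Z_+$ has probability at least $1-(9+3\kappa)\rho\ge1-12\kappa\rho$ at $v^3$.

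***Step 4.*** Apply (4) to $H_-$ between $v^3$ and $v^4$. Her valuation changes by $\lambda(-\kappa,1)$, so

$$\Pr_{v^4}[H_-\text{ away}]\ge\Pr_{v^3}[H_-\text{ away}]-\kappa\Pr_{v^3}[H_-\text{ home}]\ge1-24\kappa^2\rho.$$

In an unbroken allocation, she can be away only in configuration $+$. Hence $Q_+(v^4)\ge1-25\kappa^2\rho$.

***Step 5.*** Apply (4) to $B$ between $v^4$ and $v^5$:

$$\pi_B^+(v^5)+2\pi_B^-(v^5)\ge Q_+(v^4).$$

By (9) and (11), $\pi_B^-(v^5)\le3\rho$. Using (9) again,

$$\pi_A^+(v^5)\ge\pi_B^+(v^5)-\rho\ge1-32\kappa^2\rho.$$

***Step 6.*** Apply (3) to $A$ from $v^5$ to $v^6$. Since $y-w=(2-\rho,\,2)$ and $G_A(v^5)\ge0$,

$$G_A(v^6)\ge\eta(2-\rho)\,\pi_A^+(v^5)\ge\eta(2-65\kappa^2\rho).$$

Now return $A$ from $v^6$ to her day-ahead bid. By (10) and (3),

$$\eta\rho\ge G_A(v^6)-\eta\big(2\pi_A^+(v^6)+\pi_A^-(v^6)\big).$$

Broken allocations contribute at most $2\rho^2$ to $2\pi_A^++\pi_A^-$. Therefore

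$$2Q_+(v^6)+Q_-(v^6)\ge2-68\kappa^2\rho.\tag{12}$$

***The contradiction.*** Exchange $+$ with $-$, $H_+$ with $H_-$, and $A$ with $B$. This replaces $w$ by $(-1,\rho)$ and exchanges $y$ with $z$. It preserves the welfare estimates, the bounds on (10), and the description of which light sessions each configuration leaves free. It also fixes the profile $v^6$. The same six steps therefore give

$$Q_+(v^6)+2Q_-(v^6)\ge2-68\kappa^2\rho.\tag{13}$$

Adding (12) and (13) yields $3\ge4-136/150$, which is false. ∎

We now prove the proposition. By Lemma 2 and retention, both light EVs satisfy

$$U_H(b)\le1-\alpha(1-\eta)\le1-\alpha+\eta.$$

*(a)* Suppose $\alpha>1-1/C$. Choose $D$ with $1-\alpha<D<1/C$. Then choose $\lambda$ and $\eta$ so small that $D+\lambda\le1$, $1-\alpha+\eta<D$, and $C\sigma<1-\eta$. Lemma 3(ii) gives a profile with loss at least $k(1-\eta)>Ck\sigma\ge Cd$. This contradicts robustness.

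*(b)* Take $\lambda=D$, so that $\rho=1/600$. Put $D=\rho^2/(4C)$ and $\eta=\rho^2D/4$. Suppose $1-\alpha<10^{-12}/C$. Since $10^{-12}<3\rho^4/16$, we have $1-\alpha+\eta\le\rho^2D$. Also

$$C\sigma=C(3D+2\eta)<4CD(1-\eta)=(1-\eta)\rho^2.$$

Lemma 3(i) now contradicts robustness.

*(c)* Take $\lambda=D$ and $\eta=\rho^2D$, with $\rho=1/600$. Since $\alpha=1$, we have $U_H(b)\le\eta=\rho^2D<D$. Lemma 3 gives a profile with drift at most $2\sigma$ and loss at least $(1-\eta)\rho^2\ge10^{-6}$. For a deterministic mechanism, it gives loss at least $1-\eta$. Both $\sigma$ and $\eta$ tend to zero with $D$. ∎

### E. Necessity of the Four Properties

If any one of IC, RA, IR, and BB is dropped, a 1-robust and 1-retaining mechanism satisfies the other three.

- *Without IR:* keep the day-ahead allocation and payments. The loss is $\epsilon\le d$.
- *Without IC:* keep the day-ahead allocation and charge $\min\{p_i(0),v_i(x_i(0))\}$.
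- *Without RA:* rerun VCG on the real-time bids, with the same tie-breaking.
- *Without BB:* allocate efficiently, with the same tie-breaking. Charge each EV the smaller of her real-time VCG payment and her total payment in the two-period VCG mechanism of [1, Section III]. Both payments have the form $h_i(v_{-i})-\sum_{j\ne i}v_j(x_j)$, so their minimum does too, and the mechanism is IC. The first payment gives IR, and the second gives RA by [1, Proposition 1]. Both equal $p_i(0)$ at $v=b$.

### F. Proof of Proposition 4

We use two known results about the equilibria of Section V, stated for general cost functions.

**Theorem 1** (Demange and Gale [12]). *Suppose each $c_{ik}:\mathbb R\to\mathbb R$ is a continuous increasing bijection. Then an equilibrium exists for every $v$, and one equilibrium price vector is coordinatewise smallest. Any rule that implements an equilibrium with the smallest prices is IC.*

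**Theorem 2** (Leonard [15]). *Suppose $c_{ik}(q_k)=q_k$ for all $i,k$. Then every efficient matching forms an equilibrium with the smallest equilibrium prices, and the price of each matched item is the VCG payment of its recipient.*

***Selection.*** The costs (2) are not strictly increasing, so we perturb them. For $\zeta\in(0,1]$, put

$$c^\zeta_{ik}(q_k)=(1-\zeta)\,c_{ik}(q_k)+\zeta q_k.$$

Theorem 1 applies to these costs. Let $q^\zeta$ be the smallest equilibrium price vector. Fix an order on matchings that begins with the day-ahead matching. Let $\mu^\zeta$ be the first matching that forms an equilibrium with $q^\zeta$.

Fix $v$, and let $M$ exceed every $v_{ik}$. An item priced above $M$ must be matched, and only its day-ahead holder can want it. Lowering its price to $M$ preserves the equilibrium. Hence every coordinate of $q^\zeta$ lies in $[0,M]$.

The graph of $\zeta\mapsto(q^\zeta,\mu^\zeta)$ is defined by a first-order formula in polynomial inequalities, so it is semialgebraic. A bounded semialgebraic function of one variable has one-sided limits. Thus, as $\zeta\downarrow0$, the prices converge to some $q$, and the matching is eventually a constant $\mu$. The auction implements $(q,\mu)$. By continuity, this is an equilibrium for the costs (2).

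***IC, RA, IR, and NS.*** Each IC inequality involves two bid profiles and holds for every $\zeta$, so it holds in the limit. Costs are nonnegative, which gives NS. Each EV can choose nothing, or her reserved item at cost at most $p_i(0)$. This gives IR and RA.

***Retention.*** Let $v=b$. By Theorem 2, $q^*_{k_i}=p_i(0)$. Hence $c^\zeta_{ik}(r)=r$ for all $i,k$ and all $r\le q_k^*$. It follows that $q^*$ and the day-ahead matching form an equilibrium for every $\zeta$, so $q^\zeta\le q^*$. Then $q^\zeta$ is also an equilibrium price vector without caps, so $q^\zeta=q^*$. The selection rule returns the day-ahead allocation and payments.

***Part (a).*** Let $P_k$ be the payment collected for item $k$, with $P_k=0$ if it is unmatched. For each day-ahead winner $i$, we have $c_{ik_i}(q_{k_i})\le P_{k_i}$. This is an equality if she keeps the item. If another EV takes it, then $P_{k_i}=q_{k_i}$. If it is unmatched, both sides are zero.

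Therefore $U_i(v)\ge v_{ik_i}-P_{k_i}$ for each winner. All utilities and payments are nonnegative, and the items $k_i$ are distinct, so

$$\sum_iv_i(x_i)=\sum_iU_i(v)+\sum_kP_k\ge\sum_iv_i(x_i(0)).$$

The loss is at most $\epsilon$, which is at most $d$ by (1).

***Part (b).*** Put $\Delta_k=(q_k^*-q_k)^+$. Treat receiving nothing as a choice whose value, price, and $\Delta$ are all zero. Since $q^*_{k_i}=p_i(0)$,

$$q_k^*-\Delta_k\le c_{ik}(q_k)\le q_k\quad\text{for all }i,k.\tag{14}$$

It suffices to show that $\max_k\Delta_k\le d$.

Take $r\in[0,\max_k\Delta_k)$, and let $K=\{k:\Delta_k>r\}$. Every item of $K$ has a positive price in $q^*$, so it is matched in the day-ahead market. More than $|K|$ EVs must have a best choice in $K$ at $(b,q^*)$. Otherwise only the holders of these items would, and lowering all prices in $K$ by the same small amount would preserve the equilibrium. That would contradict the minimality of $q^*$.

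Hence some EV $i$ has a day-ahead best choice $k\in K$ and receives a choice $\ell=\mu(i)\notin K$. The two equilibrium conditions and (14) give

$$v_{i\ell}-q_\ell^*+\Delta_\ell\ge v_{ik}-q_k^*+\Delta_k,\qquad b_{ik}-q_k^*\ge b_{i\ell}-q_\ell^*.$$

Adding them yields $\Delta_k-\Delta_\ell\le d_i$. Thus $\Delta_{\mu(i)}\le r<\Delta_{\mu(i)}+d_i$.

The intervals $[\Delta_{\mu(i)},\,\Delta_{\mu(i)}+d_i)$, one for each EV, therefore cover $[0,\max_k\Delta_k)$. Their total length is $d$.

***Part (c).*** Take one port, one slot, and two EVs, with $b=(\theta,0)$ and $v=(\theta,1)$ for $\theta\in(0,1)$. EV 1 reserves the slot at price zero. By RA and NS, she keeps it almost surely. The loss is $1-\theta=\epsilon$, while $d=1$. Letting $\theta\downarrow0$ completes the proof. ∎
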